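\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{condition}{Condition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Om}{\Omega}
\newcommand{\pa}{\partial}
\newcommand{\ep}{\varepsilon}
\newcommand{\cL}{\mathcal L}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{\textbf{Sharp Control Times for Wave Equations with Monotone Diagonal Coefficients}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Y.~Liu proved that a wave equation with coefficient matrix $\diag(a^1,\dots,a^n)$ has a strictly convex weight if $a^2,\dots,a^n$ have negative $x_1$-derivatives. We determine how long control can take under this hypothesis. Fix a sufficiently large bound for the ellipticity and for the $x_1$-derivatives. Let $\delta\le1$ be the rate of decrease and $M\ge1$ the size of the other first derivatives. For $n\ge3$, the worst boundary observation time has order $\delta^{-1/2}$ for free waves, and order $M/\delta$ when all bounded complex time-dependent potentials are allowed. The waiting time given by the best convex weight is, in the worst case, exponential in $M^2/\delta$. One smooth matrix attains all three orders. For $n=2$ the same conclusions hold when $\delta$ is fixed.
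\end{abstract}

\section{Introduction and the Main Results}

Fix $n\ge2$ and a bounded domain $\Om\subset\R^n$ of class $C^2$, with outer unit normal $\nu$. For a positive definite matrix $A=\diag(a^1,\dots,a^n)$ with entries in $C^1(\overline\Om)$, put $P=\pa_t^2-\sum_i\pa_{x_i}(a^i\pa_{x_i})$. Given $T>0$, write $Q=[0,T]\times\overline\Om$. We study finite energy solutions of
\begin{equation}\label{wave}
Py+qy=0\ \text{ in }(0,T)\times\Om,\qquad y=0\ \text{ on }(0,T)\times\pa\Om,
\end{equation}
where $q\in L^\infty(Q;\mathbb C)$. Fix a measurable set $\Gamma\subset\pa\Om$ containing $\{\nu_1>0\}$. Exact controllability from $\Gamma$ is dual to the estimate
\begin{equation}\label{obs}
E(0)\le C_{\rm obs}\int_0^T\!\!\int_\Gamma|\pa_\nu y|^2,\qquad
E(t)=\int_\Om\Big(|y_t|^2+\sum_ia^i|y_{x_i}|^2\Big)dx .
\end{equation}
Let $\nabla^2$ be the Hessian of the metric $g=A^{-1}$. The multiplier and Carleman arguments of \cite{Yao,FYZ} use the following hypothesis, which is Condition 1.1 of \cite{Liu} in invariant form.

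\begin{condition}\label{con}
For some $d\in C^2(\overline\Om)$ and $\mu_0>0$, one has $2\nabla^2d\ge\mu_0g$ and $\nabla d\ne0$ on $\overline\Om$.
\end{condition}

We attach three times to $A$:
\begin{itemize}
\item $T_0(A)$ is the infimum of the $T$ for which \eqref{obs} holds when $q=0$.
\item $T_1(A)$ is the infimum of the $T$ for which \eqref{obs} holds for every $q$, with $C_{\rm obs}$ allowed to depend on $q$.
\item $T_2(A)$ is the infimum of $2(\osc_{\overline\Om}d)^{1/2}$ over all $d$ satisfying Condition \ref{con} with $\mu_0=4$.
\end{itemize}

\begin{remark}
In the Carleman method of \cite{FYZ}, the weight is normalized by $\mu_0\ge4$ and $d>0$, and one requires $T>2\max\sqrt d$. Hence no choice of weight gives a waiting time below $T_2(A)$.
\end{remark}

Liu \cite{Liu} showed that Condition \ref{con} holds if, for some $j$, the derivatives $a^i_{x_j}$ with $i\ne j$ are all positive or all negative. No sign is imposed on the derivatives of $a^j$. The weight is a sum of exponentials with an unspecified large parameter. This leaves two questions: whether a much smaller weight exists, and how much of the resulting waiting time the equation really needs.

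After permuting and reflecting the coordinates, we may take $j=1$ and the negative sign. Fix $\Lambda\ge1$. For $M\ge1$ and $0<\delta\le1$, let $\cL(M,\delta)$ be the set of diagonal $C^1$ matrices such that, on $\overline\Om$,
\begin{equation}\label{class}
\begin{gathered}
\Lambda^{-1}\le a^i\le\Lambda,\qquad |a^i_{x_1}|\le\Lambda,\qquad |a^i_{x_l}|\le\Lambda M\qquad(1\le i\le n,\ 2\le l\le n),\\
a^i_{x_1}\le-\delta a^i\qquad(2\le i\le n).
\end{gathered}
\end{equation}
Every matrix covered by Liu's theorem lies in such a class for suitable $\Lambda,M,\delta$.

\begin{theorem}\label{main}
There are $\Lambda_0=\Lambda_0(\Om)$ and positive constants $c,C$, depending only on $\Om$ and $\Lambda$, such that the following holds for all $M\ge1$ and $0<\delta\le1$.
\begin{enumerate}
\item[(i)] Every $A\in\cL(M,\delta)$ satisfies
\[
T_0(A)\le C\delta^{-1/2},\qquad T_1(A)\le CM/\delta,\qquad T_2(A)\le Ce^{CM^2/\delta}.
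\]
If $q=0$ and $T\ge C\delta^{-1/2}$, one can take $C_{\rm obs}=C/(\delta T)$. If $\|q\|_\infty\le r$ and $T\ge CM/\delta$, one can take $C_{\rm obs}=\exp\big(C(1+r^{2/3}+Tr^{1/2})\big)$.
\item[(ii)] If $n\ge3$ and $\Lambda\ge\Lambda_0$, there is a smooth $A\in\cL(M,\delta)$ with
\[
T_0(A)\ge c\delta^{-1/2},\qquad T_1(A)\ge cM/\delta,\qquad T_2(A)\ge ce^{cM^2/\delta}.
\]
\item[(iii)] If $n=2$ and $\Lambda\ge\Lambda_0$, there is a smooth $A\in\cL(M,\delta)$ with
\[
T_0(A)\ge c,\qquad T_1(A)\ge cM,\qquad T_2(A)\ge ce^{cM^2}.
\]
\end{enumerate}
\end{theorem}

The lower bounds hold even when $\Gamma=\pa\Om$. We record two consequences. The first says that the exponential size of Liu's weight is forced by Condition \ref{con}, although the equation needs only polynomial time.

\begin{corollary}\label{cor1}
Let $n\ge3$ and $\Lambda\ge\Lambda_0$. When $M^2/\delta$ is large, the suprema over $\cL(M,\delta)$ satisfy
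\[
\sup T_0\asymp\delta^{-1/2},\qquad \sup T_1\asymp M/\delta,\qquad \log\sup T_2\asymp M^2/\delta .
\]
\end{corollary}

The second separates the three times without letting the monotonicity degenerate.

\begin{corollary}\label{cor2}
Let $n\ge2$ and $\Lambda\ge\Lambda_0$. There are smooth matrices $A_M\in\cL(M,1)$, converging uniformly as $M\to\infty$ to a smooth element of $\cL(1,1)$, with the following properties. For $q=0$, estimate \eqref{obs} holds with $T$ and $C_{\rm obs}$ independent of $M$. On the other hand, $T_1(A_M)\asymp M$ and $\log T_2(A_M)\asymp M^2$ as $M\to\infty$.
\end{corollary}

The order $\delta^{-1/2}$ is the one suggested by the geometric control condition \cite{BLR}. The main work lies in the other two lower bounds. For $T_2$, we prove an inequality between the curvature of a surface and the growth of any convex function on it. For $T_1$, we confine a wave to a tube that drifts with speed of order $\delta/M$. Related work is discussed in Section 3.

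\section{Proof of the Main Theorem}

Unless stated otherwise, $c$ and $C$ depend only on $\Om$ and $\Lambda$. We use the standard trace estimate \cite{LLT}: for a finite energy Dirichlet solution of $Pu=F\in L^2$, the $L^2$ norm of $\pa_\nu u$ is controlled by the initial data and $\|F\|_{L^2}$.

\subsection{The upper bounds}

Let $A\in\cL(M,\delta)$ and $R=\max_{\overline\Om}|x_1|$. The following Carleman estimate does not use Condition \ref{con}.

\begin{lemma}\label{carl}
Put $\lambda=\Lambda^2$. There are $\ep_0,\tau_0,C>0$, depending only on $\Om$ and $\Lambda$, with the following property. Suppose that $f\in C^2[0,T]$ satisfies
\[
|f|\le16R,\qquad M|f'|+|f''|\le\ep_0\delta ,
\]
and let $\ell=\tau e^{\lambda(x_1+f(t))}$ with $\tau\ge\tau_0$. If $u\in C([0,T];H^1_0)\cap C^1([0,T];L^2)$ vanishes near $t=0$ and $t=T$, and $Pu\in L^2(Q)$, then
\begin{equation}\label{carleman}
\int_Qe^{2\ell}\big(\tau^2|u|^2+\delta|\nabla_{t,x}u|^2\big)
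\le C\Big(\frac1\tau\int_Qe^{2\ell}|Pu|^2+\int_0^T\!\!\int_\Gamma e^{2\ell}|\pa_\nu u|^2\Big).
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $u$ is real. By mollification in time, elliptic regularity and the trace estimate, we may also assume $u\in H^2$. Denote the bracket on the right of \eqref{carleman} by $\mathcal R$. Put
\[
v=e^\ell u,\quad F=e^\ell Pu,\quad a=a^1,\quad \theta=-f'/a,\quad Z=\pa_{x_1}+\theta\pa_t,\quad \Phi=\ell_{x_1}^2(a-f'^2).
\]
Then
\begin{equation}\label{conj}
F=Pv+2a\ell_{x_1}Zv-\Phi v-(P\ell)v .
\end{equation}
Multiplying by $2Zv$ and integrating by parts gives
\begin{align*}
2\int_QFZv&+\int_0^T\!\!\int_{\pa\Om}\nu_1(A\nu\cdot\nu)|\pa_\nu v|^2\\
&=\int_Q\Big[4a\ell_{x_1}|Zv|^2+\big(\Phi_{x_1}+(\theta\Phi)_t\big)v^2-\sum_ia^i_{x_1}v_{x_i}^2-2(P\ell)vZv\Big]\\
&\quad+\int_Q\Big[2v_tA\nabla v\cdot\nabla\theta-\theta_t(v_t^2+A\nabla v\cdot\nabla v)\Big].
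\end{align*}
Here $c\tau\le\ell_{x_1}\le C\tau$ and $|P\ell|\le C\tau$. Since $2\lambda a+a_{x_1}\ge1$, for small $\ep_0$ we have $\Phi\ge0$ and
\[
\Phi_{x_1}+(\theta\Phi)_t=\ell_{x_1}^2\big(2\lambda a+a_{x_1}+O(\ep_0)\big)\ge c\tau^2 .
\]
The assumptions on $f$ give $|\theta|+|\theta_t|+|\nabla\theta|\le C\ep_0\delta$. This is the only place where $M$ enters. In particular $v_{x_1}^2\le2|Zv|^2+C\ep_0\delta v_t^2$. Using the second line of \eqref{class} and Young's inequality, we obtain for large $\tau$
\[
I:=\int_Q(\tau^2v^2+\delta|\nabla v|^2)\le C\mathcal R+C\ep_0\delta\int_Q(v_t^2+|\nabla v|^2).
\]
Multiplying \eqref{conj} by $v$ instead gives
\[
\int_QFv=\int_Q(-v_t^2+A\nabla v\cdot\nabla v-\Phi v^2),
\]
so $\delta\int_Qv_t^2\le CI+C\mathcal R$. For small $\ep_0$ it follows that $I+\delta\int_Qv_t^2\le C\mathcal R$. Since $|\nabla_{t,x}\ell|\le C\tau$, this implies \eqref{carleman}.
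\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
Fix $\kappa\in C_c^\infty(0,1)$ equal to $1$ on $[1/4,3/4]$. For $T\ge1$ we apply the lemma to $u=\kappa(t/T)y$.

If $q=0$, take $f=0$ and $\tau=\tau_0$. Conservation of energy and Poincar\'e's inequality give
\[
\delta TE(0)\le CT^{-1}E(0)+C\int_0^T\!\!\int_\Gamma|\pa_\nu y|^2 .
\]
The first term on the right is absorbed when $\delta T^2$ is large. This proves the claims for free waves.

For general $q$, take $f(t)=-16R(2t/T-1)^2$, which is admissible when $T\ge CM/\delta$. The potential is absorbed once $\tau\ge C(1+r^{2/3})$, and then also $\tau^2\ge r$. The energy $E_r=E+r\|y\|^2_{L^2(\Om)}$ satisfies $|E_r'|\le2r^{1/2}E_r$. Put $b_0=e^{-2\lambda R}$ and $b_1=e^{-3\lambda R}$. We have $\ell\ge\tau b_0$ for $3T/8\le t\le5T/8$, and $\ell\le\tau b_1$ wherever $\kappa(t/T)\neq1$. As $\delta T^2\ge1$, we get
\[
\delta T\big(ce^{2\tau b_0-2Tr^{1/2}}-Ce^{2\tau b_1+2Tr^{1/2}}\big)E_r(0)\le Ce^{C\tau}\int_0^T\!\!\int_\Gamma|\pa_\nu y|^2 .
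\]
Taking $\tau$ to be a large multiple of $1+r^{2/3}+Tr^{1/2}$ proves the claims with a potential.

Finally, write $g_i=1/a^i$. The Christoffel symbols give
\begin{align*}
\nabla^2x_1(w,w)&=\frac1{2g_1}\Big(\sum_{i\ge2}(\pa_{x_1}g_i)w_i^2-(\pa_{x_1}g_1)w_1^2-2\sum_{i\ge2}(\pa_{x_i}g_1)w_1w_i\Big)\\
&\ge c\delta|w|^2-\lambda_1w_1^2,\qquad\text{where }\lambda_1=CM^2/\delta .
\end{align*}
Thus $\nabla^2e^{\lambda_1x_1}\ge ce^{-\lambda_1R}g$. A suitable multiple of $e^{\lambda_1x_1}$ gives the bound for $T_2$.
\end{proof}

\subsection{The coefficients and the lower bound for $T_0$}

After a translation, $\overline{B(0,4\rho)}\subset\Om$ for some fixed $\rho\in(0,1/8]$. Write $x=(x_1,x')$. Our metrics have the form
\begin{equation}\label{metric}
g=N^2dx_1^2+e^{2\delta x_1}h,\qquad N=N_0\exp\Big(\frac Mk\,\chi\sin ks\Big).
\end{equation}
Here $k\ge M$ is an integer, chosen last and sufficiently large in terms of $\Om$, $M$ and $\delta$. The metric $h$ and the functions $N_0$, $s$ and $\chi\in[0,1]$ depend only on $x'$. They are defined as follows.

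\smallskip\noindent\emph{Case 1: $n\ge3$.} Let $h=4\rho^2(\rho^2+|x'|^2)^{-2}|dx'|^2$. This is the metric of the unit sphere $\mathbb S^{n-1}$ in stereographic coordinates. Define $\zeta\in\R^{n-2}$, and $s\in\R/2\pi\mathbb Z$ where $|\zeta|<1$, by
\[
\frac{(2\rho x',\,|x'|^2-\rho^2)}{|x'|^2+\rho^2}=\big(\sqrt{1-|\zeta|^2}\cos s,\ \sqrt{1-|\zeta|^2}\sin s,\ \zeta\big).
\]
Take $N_0=1$. Let $\chi$ be a smooth function of $|\zeta|$, equal to $1$ for $|\zeta|\le1/4$ and to $0$ for $|\zeta|\ge1/2$. Note that $|\zeta|\le1/2$ implies $|x'|\le\sqrt3\rho$. The cylinder $S=\{|x_1|<2\rho,\ \zeta=0\}$ is totally geodesic, because it is the fixed set of the local isometry $\zeta\mapsto-\zeta$.

\smallskip\noindent\emph{Case 2: $n=2$.} Let $s=x_2$, $h=ds^2$ and $N_0=2e^{1-s^2/\rho^2}$. Let $\chi(s)$ be smooth, equal to $1$ for $s^2\le\rho^2-4z_0^2$ and to $0$ for $s^2\ge\rho^2-z_0^2$. The number $z_0\in(0,\rho/4]$ depends only on $\rho$ and is fixed in Section \ref{sT1}. Put $S=(-2\rho,2\rho)^2$.

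\smallskip
In both cases $A=g^{-1}$ is smooth and diagonal, with $a^1_{x_1}=0$ and $a^i_{x_1}=-2\delta a^i$ for $i\ge2$. Since $k\ge M$, we have $A\in\cL(M,\delta)$ whenever $\Lambda\ge\Lambda_0(\Om)$. As $k\to\infty$, the metric $g$ converges uniformly to
\[
g_0=N_0^2dx_1^2+e^{2\delta x_1}h .
\]
From now on, terms $O(1)$ and $O(1/k)$ refer to $k\to\infty$ with all other parameters fixed.

The surface $S$ lies in $B(0,3\rho)$ and carries the metric $N(s)^2dx_1^2+e^{2\delta x_1}ds^2$. Along its unit speed geodesics, the momentum $\xi=N^2\dot x_1$ satisfies
\begin{equation}\label{mom}
\dot\xi=\delta e^{2\delta x_1}\dot s^2\in[0,\delta].
\end{equation}
In Case 1, a geodesic starting with $x_1=\xi=0$ has $0\le x_1\le C\delta t^2$. It therefore stays in $S$ for a time $c\delta^{-1/2}$. In Case 2, any geodesic from the origin stays in $S$ for a time $c$.

Suppose that a unit speed geodesic stays in $\Om$ during $[0,T]$. Gaussian beams \cite{Ralston} then give smooth functions $u_j$, vanishing near $[0,T]\times\pa\Om$, with initial energy $1$ and $\|Pu_j\|_{L^2(Q)}\to0$. By the trace estimate, the free waves with the same initial data violate \eqref{obs}. This proves the lower bounds for $T_0$.

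\subsection{The lower bound for $T_2$}\label{sT2}

\begin{lemma}\label{curv}
Let $D$ be a compact oriented smooth Riemannian surface with piecewise smooth boundary and Gauss curvature $K$. Let $d\in C^2(D)$ satisfy $\nabla^2d\ge0$ and $\nabla d\ne0$. Put $X=\nabla d/|\nabla d|$ and $F=\int_D\dv X\,dA$. Then $0\le F\le|\pa D|$. Moreover, every real smooth $\varphi$ supported in the interior of $D$ satisfies
\begin{equation}\label{curvineq}
\Big(\int_D\varphi K\,dA\Big)^2\le\|\nabla\varphi\|_\infty^2\,F\Big(F+|\pa D|\log\frac{\max_D|\nabla d|}{\min_D|\nabla d|}\Big).
\end{equation}
\end{lemma}

\begin{proof}
In the oriented orthonormal frame $(X,X^\perp)$, write
\[
\frac{\nabla^2d}{|\nabla d|}=\begin{pmatrix}\alpha&\beta\\ \beta&\gamma\end{pmatrix},\qquad \alpha,\gamma\ge0,\quad\beta^2\le\alpha\gamma .
\]
Then $\nabla_XX=\beta X^\perp$ and $\nabla_{X^\perp}X=\gamma X^\perp$. Hence $\dv X=\gamma$, and the bounds on $F$ follow from the divergence theorem.

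The function $f=\log(|\nabla d|/\min_D|\nabla d|)$ is nonnegative and satisfies $Xf=\alpha$. Therefore
\[
\int_D\alpha\le\int_D\dv(fX)\le|\pa D|\max_Df .
\]
Let $\omega=\langle\nabla X,X^\perp\rangle$ be the connection form. Its exterior derivative is $-K\,dA$ in the sense of distributions, because locally $\omega$ differs from the connection form of a smooth frame by the differential of a $C^1$ angle. Thus $|\int_D\varphi K\,dA|\le\|\nabla\varphi\|_\infty\int_D|\omega|$. Since $|\omega|^2=\beta^2+\gamma^2\le\gamma(\gamma+\alpha)$, the Cauchy--Schwarz inequality gives \eqref{curvineq}.
\end{proof}

Now let $d$ satisfy $\nabla^2d\ge2g$ for the metric \eqref{metric}. Its restriction to $S$ satisfies the same inequality. Until the last paragraph of this subsection, gradients are taken on $S$. Put $\delta_*=\delta$ in Case 1 and $\delta_*=1$ in Case 2. We claim that one of three fixed regions $D\subset S$ satisfies
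\begin{equation}\label{region}
|\pa D|\le C,\qquad \min_D|\nabla d|\ge c,\qquad F\le C\delta_* .
\end{equation}

\smallskip\noindent\emph{Case 1 with $\delta\le\delta_0$.} The constant $\delta_0=\delta_0(\Om)$ is chosen below. Take $D=S\cap\{0\le x_1\le\rho\}$. Let $p_0$ maximize $d$ on the circle $x_1=-\rho$. At $p_0$ we have $d_s=0$, $d_{ss}\le0$ and
\[
0<\nabla^2d(\pa_s,\pa_s)=d_{ss}+\delta e^{2\delta x_1}N^{-2}d_{x_1}.
\]
Hence $d_{x_1}(p_0)>0$.

Fix $p\in D$. Consider the unit speed geodesics from $p_0$ with $\xi(0)=b\sqrt\delta$, where $1\le b\le b_*$, and with a prescribed sign of $\dot s(0)$. By \eqref{mom}, $x_1$ increases along them, and
\[
b^2\delta\le\xi^2\le(b^2+C)\delta\qquad\text{as long as }x_1\le\rho .
\]
If $\delta$ is small in terms of $b_*$, then $c\le|\dot s|\le C$, so $\dot s$ keeps its sign. The angle swept before the level of $p$ is reached is
\[
\Theta(b)=\int_{-\rho}^{x_1(p)}N^2|\dot s|\,\xi^{-1}\,dx_1 .
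\]
It is continuous in $b$, with $\Theta(1)\ge c\delta^{-1/2}$ and $\Theta(b_*)\le Cb_*^{-1}\delta^{-1/2}$. Fix $b_*$ large and then $\delta_0$ small, so that $\Theta(1)-\Theta(b_*)\ge2\pi$. Then, for each sign of $\dot s$, one of these geodesics passes through $p$.

In the orthonormal frame $(N^{-1}\pa_{x_1},e^{-\delta x_1}\pa_s)$, the two velocities at $p$ are $(\alpha_\pm,\pm\beta_\pm)$, with $0<\alpha_\pm\le C\sqrt\delta$ and $\beta_\pm\ge c$. Along both geodesics, $d$ has positive initial derivative and second derivative at least $2$. Both have length at least $c$. Thus the derivative of $d$ in each of the two directions at $p$ is at least $c$. It follows that
\[
|\nabla d(p)|\ge c,\qquad X_1(p)>0,\qquad |X_2(p)|\le C\sqrt\delta .
\]
So $X_1\ge1-C\delta$ on $D$. The divergence theorem now gives
\[
F\le2\pi e^{\delta\rho}-2\pi(1-C\delta)\le C\delta .
\]

\smallskip\noindent\emph{Case 1 with $\delta>\delta_0$, and Case 2.} Here the last inequality in \eqref{region} follows from $F\le|\pa D|$. The metric of $S$ is comparable to $dx_1^2+ds^2$, uniformly in $M,\delta,k$. We can therefore fix two disjoint closed squares so near $(x_1,s)=(0,0)$ that any two of their points are joined by a geodesic in $S$. If $p$ and $p'$ lie in different squares, convexity along this geodesic gives $|\nabla d(p)|+|\nabla d(p')|\ge c$. Hence $|\nabla d|\ge c/2$ throughout one of the squares, which we take as $D$. This proves \eqref{region}.

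\smallskip
On each of the three regions we have $\chi=1$, and
\begin{equation}\label{gauss}
K\,dA=-\big(e^{-\delta x_1}N''+\delta^2e^{\delta x_1}N^{-1}\big)dx_1\,ds .
\end{equation}
Also $N''=-MkN_0\sin ks+O(1)$ there. Fix a nonzero smooth $\vartheta\ge0$ supported in the interior of the region, and put $\varphi=k^{-1}\vartheta\sin ks$. Then $\|\nabla\varphi\|_\infty\le C$, and
\[
\lim_{k\to\infty}\int_D\varphi K\,dA=\frac M2\int_D\vartheta N_0e^{-\delta x_1}\,dx_1\,ds\ge cM .
\]
For all $k$ beyond a threshold independent of $d$, \eqref{curvineq} and \eqref{region} therefore yield
\[
\max_D|\nabla d|\ge ce^{cM^2/\delta_*}.
\]

The gradient of $d$ in $\Om$ is at least as large as its gradient on $S$. From a point where the last maximum is attained, follow the geodesic in the direction of the full gradient. It stays in $B(0,4\rho)$ for a time $c$, and $d$ is convex along it. Hence
\begin{equation}\label{oscbound}
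\osc_{B(0,4\rho)}d\ge ce^{cM^2/\delta_*}.
\end{equation}
This proves the lower bounds for $T_2$.

\subsection{Waves that stay away from the boundary}

Let $G=dt^2-g$. For functions of $(t,x)$, we write $\nabla^2$ for the Hessian of $G$. A \emph{null vector} is a vector $w\neq0$ with $G(w,w)=0$.

The next lemma is a global construction in the spirit of Alinhac \cite{Al} and Alinhac--Baouendi \cite{AB}. The use of successive layers of oscillating solutions comes from those papers. The correction at the zeros in Step 3 is close to the gauge correction in \cite[Lemma 3.4]{LLZZ}.

For a complex function $f=f_1+if_2$, put $\mathfrak s(df)=\min_{\alpha_1^2+\alpha_2^2=1}|\alpha_1df_1+\alpha_2df_2|$. We use the following case of Yomdin's quantitative Sard theorem (\cite{Yom}; see also \cite[Chapter 9]{YC}).
\begin{quote}
Let $m\ge2$, and let $f$ map the unit ball of $\R^m$ to $\mathbb C$ with $\|f\|_{C^{2m}}\le C_0$. For $0<\ep<1$, the set $f(\{\mathfrak s(df)\le\ep\})$ can be covered by $C(m,C_0)\ep^{-3/2}$ discs of radius $\ep$.
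\end{quote}

\begin{lemma}\label{invisible}
Let $A$ be smooth. Let $\psi\in C^\infty(\R^{1+n})$ be positive on $[0,T]\times\pa\Om$ and negative somewhere in $Q$. Suppose that at each point of $Q\cap\{\psi=0\}$ there is a null vector $w$ with
\[
d\psi(w)=0,\qquad\nabla^2\psi(w,w)<0 .
\]
Then there are $q\in L^\infty(Q;\mathbb C)$ and a nonzero $u\in C^2(Q)$, vanishing near $[0,T]\times\pa\Om$, such that $Pu+qu=0$. In particular $T_1(A)\ge T$.
\end{lemma}

\begin{proof}
In this proof, constants may depend on all the data. Put $m=n+1$ and $L=12(2m+3)+2$.

\smallskip\noindent\emph{Step 1: a vector-valued approximate solution.} We construct a $C^{2m}$ map $U$ on $\R^{1+n}$ with finitely many complex components. It is not identically zero on $Q$, vanishes near $[0,T]\times\pa\Om$, and satisfies
\begin{equation}\label{flat}
\sum_{|\alpha|\le2}|\pa^\alpha PU|\le C|U|^L\quad\text{on }Q.
\end{equation}

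Fix $p\in Q\cap\{\psi=0\}$ and the corresponding $w$. Near $p$, choose a real solution $\phi$ of $\phi_t^2=A\nabla\phi\cdot\nabla\phi$ whose $G$-gradient at $p$ is $w$. Choose coordinates $(\sigma,\eta)\in\R\times\R^n$, centered at $p$, in which this gradient is $\pa_\sigma$. The $\sigma$-lines are geodesics, so $\psi(\sigma,0)<0$ for small $\sigma\ne0$. Hence there is a tube
\[
\{|\sigma|\le2\sigma_0,\ |\eta|\le r_0\}\subset\R\times\Om
\]
on which $\psi<0$ whenever $|\sigma|\ge\sigma_0$.

Put $b=1-|\eta|^2/r_0^2$ and $\mathcal T=2\pa_\sigma+P\phi$. Then
\[
P(e^{i\omega\phi}a)=e^{i\omega\phi}(i\omega\mathcal Ta+Pa).
\]
Fix $\chi_0\in C_c^\infty(1/4,2)$ equal to $1$ on $[1/2,1]$. For integers $l\ge0$ and $j\ge1$, solve
\[
\mathcal Ta_{l,0}=0,\quad a_{l,0}|_{\sigma=0}=\chi_0(2^lb);\qquad
\mathcal Ta_{l,j}=iPa_{l,j-1},\quad a_{l,j}|_{\sigma=0}=0 .
\]
These functions are supported in $\{2^{-l-2}<b<2^{1-l}\}$. By induction on $j$, they satisfy $|\pa^\alpha a_{l,j}|\le C_{\alpha,j}2^{l(2j+|\alpha|)}$. With $m_1=6m+1$, $j_0=m_1L$ and $\omega_l=\omega_08^l$, set
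\[
W_l=2^{-lm_1}e^{i\omega_l\phi}\sum_{j=0}^{j_0}\omega_l^{-j}a_{l,j},
\qquad\text{so that}\qquad
PW_l=2^{-lm_1}\omega_l^{-j_0}e^{i\omega_l\phi}Pa_{l,j_0}.
\]
For a large fixed $\omega_0$ we obtain
\[
\|W_l\|_{C^{2m}}\le C2^{-l},\qquad\|PW_l\|_{C^2}\le C2^{-lj_0},\qquad
|W_l|\ge c2^{-lm_1}\ \text{ where }2^{-l-1}\le b\le2^{-l}.
\]
Sum the $W_l$ separately over the three residue classes of $l$ modulo $3$. Within a class the supports are disjoint. The three sums form a $C^{2m}$ map $W$ that vanishes for $b\le0$. For $b\ge0$ it satisfies
\[
|W|\ge cb^{m_1},\qquad \sum_{|\alpha|\le2}|\pa^\alpha PW|\le Cb^{j_0}\le C|W|^L .
\]
Multiply $W$ by a smooth function of $\sigma$ that equals $1$ on $[-\sigma_0,\sigma_0]$ and has support in $(-2\sigma_0,2\sigma_0)$. Extend the product by zero.

Finitely many of the sets $\{|\sigma|<\sigma_0,\ b>0\}$ cover $Q\cap\{\psi=0\}$. Let $U$ consist of the corresponding truncated maps and one more component, equal to $e^{1/\psi}$ where $\psi<0$ and to $0$ elsewhere. On the compact set $Q\cap\{\psi\le0\}$ the map $U$ has no zero, so \eqref{flat} holds there. On $\{\psi>0\}$ the extra component vanishes and the truncations have no effect on the support of each tube, so \eqref{flat} follows from the estimates for $W$. After multiplying by a constant, we may assume $|U|\le1$.

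\smallskip\noindent\emph{Step 2: a scalar combination.} We find $v=\sum_i\gamma_iU_i$, with $\gamma$ in the unit polydisc, such that
\begin{equation}\label{transv}
|v|+\mathfrak s(dv)\ge c|U|^{2m+3}\quad\text{on }Q .
\end{equation}
For each $r=2^{-l}$, $l\ge0$, cover $Q\cap\{r\le|U|<2r\}$ by at most $Cr^{-m}$ balls of radius $cr$, on each of which some component has $|U_j|\ge cr$. On such a ball write $v=U_j(\gamma_j+f)$, where $f=\sum_{i\ne j}\gamma_iU_i/U_j$. After rescaling to the unit ball, $f$ has uniformly bounded $C^{2m}$ norm.

Fix the $\gamma_i$ with $i\ne j$. By Yomdin's theorem, for all $\gamma_j$ outside a set of area $C\ep^{1/2}$ we have
\[
|\gamma_j+f|+r\,\mathfrak s(df)\ge\ep\quad\text{throughout the ball}.
\]
Take $\ep=\ep_1r^{2m+2}$. Summed over all balls and all $r$, the excluded $\gamma$ have measure at most $C\ep_1^{1/2}$. For small $\ep_1$, some $\gamma$ is therefore never excluded. On each ball,
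\[
|v|\ge cr|\gamma_j+f|,\qquad \mathfrak s(dv)\ge cr\,\mathfrak s(df)-C|\gamma_j+f| ,
\]
and \eqref{transv} follows. In particular $v\not\equiv0$ on $Q$.

\smallskip\noindent\emph{Step 3: correction at the zeros.} Write $v=v_1+iv_2$ and, for $a,b\in\{1,2\}$, put
\[
Y_{ab}=\pa_tv_a\,\pa_tv_b-A\nabla v_a\cdot\nabla v_b,\qquad |Y|^2=\sum_{a,b}Y_{ab}^2 .
\]
At each point, some unit combination of $dv_1$ and $dv_2$ has no $dt$ component. Hence $|Y|\ge c\,\mathfrak s(dv)^2$. Fix $B\ge1+\|Pv\|_{L^\infty(Q)}$. Where $U\ne0$, define
\[
\mathcal D=|Y|^2+B^2|v|^2,\qquad \beta_{ab}=\frac{Y_{ab}\,Pv}{2\mathcal D}.
\]
By \eqref{transv}, $\mathcal D\ge c|U|^{4(2m+3)}$. By \eqref{flat} and the choice of $L$, the derivatives of $\beta_{ab}$ of order at most two are bounded by $C|U|^2$. Thus $\beta_{ab}$ extends by zero to a $C^2$ function on $Q$. Set
\[
u=v-\sum_{a,b}\beta_{ab}v_av_b .
\]
Since $2B|Y||v|\le\mathcal D$, we have $|u-v|\le|v|/4$. The product rule gives $P(\beta_{ab}v_av_b)=2\beta_{ab}Y_{ab}$, up to a term bounded by $C|v|$. Therefore, where $U\ne0$,
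\[
|Pu|\le\frac{B^2|v|^2|Pv|}{\mathcal D}+C|v|\le C|v|\le C|u| .
\]
Where $U=0$ we have $u=Pu=0$. Define $q=-Pu/u$ where $u\ne0$, and $q=0$ elsewhere.

By uniqueness for \eqref{wave}, the initial data of $u$ are nonzero. So \eqref{obs} fails in time $T$, and hence in every shorter time.
\end{proof}

\subsection{The lower bound for $T_1$}\label{sT1}

We apply Lemma \ref{invisible} to a slowly moving tube. The oscillation of $N$ acts differently on two null directions tangent to its boundary, and at each point we may choose the more favorable one. This choice gains a term proportional to $|\cos ks|$, whose mean is positive.

Let $\nabla_0^2$ be the Hessian of $G_0=dt^2-g_0$. The only Christoffel symbols of \eqref{metric} that contain derivatives of $N$ are
\[
\Gamma^1_{1i}=\pa_i\log N,\qquad\Gamma^i_{11}=-e^{-2\delta x_1}N^2\sum_{l\ge2}h^{il}\pa_l\log N\qquad(i\ge2).
\]
So for a smooth $\psi_0$ independent of $k$, and for bounded $w$,
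\begin{equation}\label{hess}
\nabla^2\psi_0(w,w)=\nabla_0^2\psi_0(w,w)+M\chi\cos(ks)\,\mathcal J(w)+O(1/k),
\end{equation}
where $w_1=dx_1(w)$, $w_s=ds(w)$ and
\[
\mathcal J(w)=-2(\pa_{x_1}\psi_0)w_1w_s+\frac{N_0^2e^{-2\delta x_1}}{h(\pa_s,\pa_s)}(\pa_s\psi_0)w_1^2 .
\]

\begin{lemma}\label{tube}
Let $\psi_0$ be smooth and positive on $[0,T]\times\pa\Om$, with nonzero spatial gradient on the nonempty set $\Sigma=Q\cap\{\psi_0=0\}$. Let $w^+,w^-$ be smooth, pointwise independent, $G_0$-null vector fields tangent to $\Sigma$. Let $\eta\ge0$ be smooth on $\Sigma$. Suppose that on $\Sigma\cap\supp\chi$,
\[
w_s^\pm\ne0\quad\text{and}\quad|J^+-J^-|\ge4\eta,\qquad\text{where }J^\pm=\mathcal J(w^\pm)/(w^\pm_s)^2 .
\]
Put $H^\pm=\nabla_0^2\psi_0(w^\pm,w^\pm)$. If, for both signs,
\begin{equation}\label{crit}
H^\pm-M\chi\eta\,(w_s^\pm)^2<0\quad\text{on }\Sigma,
\end{equation}
then $T_1(A)\ge T$ for all large $k$.
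\end{lemma}

\begin{proof}
Put $\bar J=(J^++J^-)/2$. Extend $\chi\bar J$ and $\chi\eta$ from $\Sigma$ to smooth functions with compact support in the region where $s$ is defined. Let
\[
\psi=\psi_0+Mk^{-2}\big(\chi\bar J\cos ks-\tfrac14\chi\eta\cos2ks\big).
\]
By \eqref{hess}, on $\Sigma$ we have
\[
\nabla^2\psi(w^\pm,w^\pm)=H^\pm+M\chi(w_s^\pm)^2\big(\pm\tfrac12(J^+-J^-)\cos ks+\eta\cos2ks\big)+O(1/k).
\]
At each point, one of the two signs makes the bracket at most
\[
\eta\,(-2|\cos ks|+2\cos^2ks-1)\le-\eta .
\]
For that sign and large $k$, \eqref{crit} bounds the Hessian above by a negative number independent of $k$ and of the point.

It remains to pass from $\Sigma$ to $\{\psi=0\}$. Every $p\in Q\cap\{\psi=0\}$ is within $O(k^{-2})$ of a point $p_0\in\Sigma$. The coefficients of $\nabla^2\psi$ are $O(1)$ and have Lipschitz constant $O(k)$. So they change by $O(1/k)$ between $p_0$ and $p$. Also, $(d\psi,G)$ at $p$ differs from $(d\psi_0,G_0)$ at $p_0$ by $O(1/k)$.

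Independent null vectors are not orthogonal, so $G_0(w^+,w^-)\ne0$. Hence $w^\pm$ are regular zeros of $w\mapsto(d\psi_0(w),G_0(w,w))$, uniformly on $\Sigma$. By the implicit function theorem, there are $G$-null vectors in $\ker d\psi(p)$ within $O(1/k)$ of $w^\pm(p_0)$. For large $k$, one of them has $\nabla^2\psi(w,w)<0$, and Lemma \ref{invisible} applies.
\end{proof}

In both cases below, $V>0$ is the speed of the tube, and we put
\[
z=x_1-Vt,\qquad T=\rho/V .
\]
For $0\le t\le T$, the set $\{\psi_0\le0\}$ will lie in $B(0,3\rho)\cap\{|x_1|\le2\rho\}$. In particular $|x_1|\le1/4$ there.

\begin{proof}[Proof of the bound for $T_1$, case 1]
Take $V=4\delta/(\rho^2M)$. If $V>1/2$, then $M/\delta\le C$, and the bound follows from $T_1\ge T_0\ge c$. So assume $V\le1/2$, and let
\[
\psi_0=\tfrac12(z^2+|\zeta|^2-\rho^2),\qquad w^\pm=\pa_t+V\pa_{x_1}\pm\sigma\pa_s,\qquad
\sigma=e^{-\delta x_1}\sqrt{\frac{1-V^2}{1-|\zeta|^2}} .
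\]
On $\Sigma$ we have $\chi=1$ and $\sigma\ge1/2$. The vectors $w^\pm$ are $G_0$-null, and $dz(w^\pm)=d\zeta(w^\pm)=0$.

For $g_0$, the Hessian of $x_1$ is $\delta e^{2\delta x_1}h$. On the unit sphere, the Hessian of $\zeta_i$ is $-\zeta_ih$. Hence
\[
H^\pm=(1-V^2)\big(\delta z-e^{-2\delta x_1}|\zeta|^2\big)\le\delta|z|-\tfrac13|\zeta|^2 .
\]
Moreover $J^\pm=\mp2zV/\sigma$. As $|z|\le1$, we may take $\eta=z^2V/\sigma$. Using $|z|\le\rho^2/4+z^2/\rho^2$ and $z^2+|\zeta|^2=\rho^2$, we find
\[
H^\pm-M\eta\sigma^2\le\delta|z|-\frac{|\zeta|^2}3-\frac{2\delta z^2}{\rho^2}
\le\delta\Big(\frac{\rho^2}4-\frac{\rho^2}3\Big)<0 .
\]
Lemma \ref{tube} gives $T_1(A)\ge\rho^3M/(4\delta)$ for large $k$. This completes the proof of (ii).
\end{proof}

\begin{proof}[Proof of the bound for $T_1$, case 2]
Let $\psi_0=\frac12(z^2+s^2-\rho^2)$. A vector $\pa_t+w_1\pa_{x_1}+w_s\pa_s$ is tangent to $\Sigma$ and $G_0$-null exactly when
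\[
z(w_1-V)+sw_s=0,\qquad N_0^2w_1^2+e^{2\delta x_1}w_s^2=1 .
\]
Regard $x_1\in[-2\rho,2\rho]$, $\delta\in[0,1]$ and the point $(z,s)$ of the circle $z^2+s^2=\rho^2$ as independent parameters. For $0\le V\le V_0$, with $V_0$ small, the system has two distinct solutions $w^\pm$. They are smooth in all the parameters, and $|H^\pm|\le C$.

When $V=z=0$, we have $w_s^\pm=0$, $N_0=2$ and $sN_0N_0'=-8$. Hence
\[
H^\pm=(w_1^\pm)^2\big(1+sN_0N_0'e^{-2\delta x_1}\big)=\tfrac14\big(1-8e^{-2\delta x_1}\big)\le-\tfrac34 .
\]
By compactness, we can fix $z_0\in(0,\rho/4]$ and reduce $V_0$ so that
\begin{equation}\label{caps}
H^\pm<0\qquad\text{whenever }|z|\le2z_0,\ 0\le V\le V_0 .
\end{equation}
These choices involve only $g_0$, and so depend only on $\rho$. This is the $z_0$ in the definition of $\chi$.

On $\Sigma\cap\supp\chi$ we have $|z|\ge z_0$. After reducing $V_0$ again, $w_s^+$ and $w_s^-$ have opposite signs there, and $c\le|w_s^\pm|\le C$. Put
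\[
p^\pm=\frac{w_1^\pm}{w_s^\pm}=-\frac sz+\frac V{w_s^\pm},\qquad b=N_0^2e^{-2\delta x_1}.
\]
Then $|p^+-p^-|\ge cV$, and
\[
J^+-J^-=(p^+-p^-)\big(-2z+bs(p^++p^-)\big).
\]
The last factor is within $CV$ of $-2(z^2+bs^2)/z$, whose modulus is at least $2z_0$. For small $V_0$ we may therefore take $\eta=cV$.

Now \eqref{crit} holds for $|z|\le2z_0$, by \eqref{caps}. For $|z|\ge2z_0$ we have $\chi=1$, and the left side of \eqref{crit} is at most $C-cMV$. This is negative for $V=C_1/M$ with $C_1$ a large constant. If $C_1/M\le V_0$, Lemma \ref{tube} gives $T_1(A)\ge\rho M/C_1$ for large $k$. Otherwise $M\le C$, and $T_1\ge T_0\ge c$ suffices. This completes the proof of (iii).
\end{proof}

Each lower bound holds for all sufficiently large $k$, so one matrix satisfies all three. Corollary \ref{cor1} is immediate. For Corollary \ref{cor2}, take $\delta=1$ and require also $k\ge M^2$. Then $A_M\to g_0^{-1}$ uniformly.

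\section{Examples and Comments}

Liu \cite{Liu} compares the monotonicity condition with Yao's curvature condition \cite{Yao}, and points out that the former allows the curvature to change sign. Lemma \ref{curv} shows what this freedom can cost. On any surface, the logarithm of the gradient ratio of a convex function without critical points controls the square of the curvature, measured against Lipschitz test functions. Monotonicity puts no bound on this quantity, as a simple example shows.

\begin{example}
On a fixed planar domain, let
\[
A_k=\diag\big((2+\sin kx_2)^{-2},\,e^{-2x_1}\big).
\]
For a suitable $\Lambda$ we have $A_k\in\cL(k,1)$. Hence $T_0(A_k)\le C$ and $T_1(A_k)\le Ck$. Formula \eqref{gauss} holds with $\delta=1$ and $N''=-k^2\sin kx_2$. The test function of Section \ref{sT2} gives $\int\varphi K\,dA\ge ck$ for large $k$. The argument with two squares, together with Theorem \ref{main}(i), then yields $\log T_2(A_k)\asymp k^2$ as $k\to\infty$.
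\end{example}

Earlier work on the scope of Condition \ref{con} concerns mainly the existence of a weight. Betel\'u, Gulliver and Littman \cite{BGL} construct convex functions on nontrapping surfaces with strictly convex boundary. Lam \cite{Lam} and Amar \cite{Amar} show that in higher dimensions even a simple manifold may have no strictly convex foliation; Amar also uses an oscillating perturbation of the metric. In our examples a weight exists, and even the planes $x_1=\text{const}$ are strictly convex. The obstruction is to the size of every weight, and it is already present in dimension two. Since \eqref{oscbound} concerns an interior ball, it also bounds from below the improved waiting time of Fu and Liao \cite{FL}, provided their observation region avoids that ball.

Filippas, Laurent and L\'eautaud \cite{FLL} and Liao, L\"u, Zhang and Zheng \cite{LLZZ} construct time-dependent potentials for which a wave is invisible for all time, although the geometric control condition holds. Their potentials are much more regular than ours, and those of \cite{LLZZ} are real. In Liu's class, invisibility for all time is impossible. Theorem \ref{main} gives the order of its longest possible duration when $n\ge3$, and when $n=2$ with $\delta$ fixed.

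The estimate for free waves in Theorem \ref{main}(i) is independent of $M$. The underlying principle, that the coefficients need only be controlled along the multiplier, appears for radial multipliers in \cite{DE,EIMO}. The exponent $2/3$ in the cost is the familiar one from \cite{DZZ}.

\begin{remark}
The potentials in the lower bound for $T_1$ are complex and depend on time, and we give no bound for their size in terms of $M$ and $\delta$. We make no corresponding claim for real potentials. For $n=2$, the upper and lower bounds match only for fixed $\delta$, and we do not determine the dependence on $\delta$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Al} S.~Alinhac, \emph{Non-unicit\'e du probl\`eme de Cauchy}, Ann. of Math., \textbf{117} (1983), 77--108.

\bibitem{AB} S.~Alinhac and M.~S.~Baouendi, \emph{A non uniqueness result for operators of principal type}, Math. Z., \textbf{220} (1995), 561--568.

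\bibitem{Amar} S.~Amar, \emph{A simple manifold with no convex foliation in three dimensions and above}, arXiv:2611.39351.

\bibitem{BLR} C.~Bardos, G.~Lebeau and J.~Rauch, \emph{Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary}, SIAM J. Control Optim., \textbf{30} (1992), 1024--1065.

\bibitem{BGL} S.~Betel\'u, R.~Gulliver and W.~Littman, \emph{Boundary control of PDEs via curvature flows: the view from the boundary, II}, Appl. Math. Optim., \textbf{46} (2002), 167--178.

\bibitem{DE} B.~Dehman and S.~Ervedoza, \emph{Observability estimates for the wave equation with rough coefficients}, C. R. Math. Acad. Sci. Paris, \textbf{355} (2017), 499--514.

\bibitem{DZZ} T.~Duyckaerts, X.~Zhang and E.~Zuazua, \emph{On the optimality of the observability inequalities for parabolic and hyperbolic systems with potentials}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire, \textbf{25} (2008), 1--41.

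\bibitem{EIMO} S.~Ervedoza, A.~Imba, A.~Mercado and A.~Osses, \emph{Observability of wave and plate equations with rough coefficients and interfaces: a multiplier approach}, arXiv:2608.00912.

\bibitem{FLL} S.~Filippas, C.~Laurent and M.~L\'eautaud, \emph{Invisible solutions for Schr\"odinger and wave equations II. Geometric control}, arXiv:2612.30996.

\bibitem{FL} X.~Fu and Z.~Liao, \emph{Observability estimate for the wave equation with variable coefficients}, arXiv:2112.09537.

\bibitem{FYZ} X.~Fu, J.~Yong and X.~Zhang, \emph{Exact controllability for multidimensional semilinear hyperbolic equations}, SIAM J. Control Optim., \textbf{46} (2007), 1578--1614.

\bibitem{Lam} K.~Lam, \emph{Simple manifolds need not admit strictly convex foliations}, arXiv:2611.39358.

\bibitem{LLT} I.~Lasiecka, J.-L.~Lions and R.~Triggiani, \emph{Non homogeneous boundary value problems for second order hyperbolic operators}, J. Math. Pures Appl., \textbf{65} (1986), 149--192.

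\bibitem{LLZZ} Z.~Liao, Q.~L\"u, X.~Zhang and Y.~Zheng, \emph{Observability of wave equations with time- and space-dependent potentials: Gevrey counterexamples under GCC and a positive criterion on the disk}, arXiv:2610.25327.

\bibitem{Liu} Y.~Liu, \emph{Some sufficient conditions for the controllability of wave equations with variable coefficients}, arXiv:1211.4148.

\bibitem{Ralston} J.~Ralston, \emph{Gaussian beams and the propagation of singularities}, in Studies in Partial Differential Equations, MAA Stud. Math., \textbf{23} (1982), 206--248.

\bibitem{Yao} P.~F.~Yao, \emph{On the observability inequalities for exact controllability of wave equations with variable coefficients}, SIAM J. Control Optim., \textbf{37} (1999), 1568--1599.

\bibitem{Yom} Y.~Yomdin, \emph{The geometry of critical and near-critical values of differentiable mappings}, Math. Ann., \textbf{264} (1983), 495--515.

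\bibitem{YC} Y.~Yomdin and G.~Comte, \emph{Tame Geometry with Application in Smooth Analysis}, Lecture Notes in Math. 1834, Springer, Berlin, 2004.

\end{thebibliography}
\end{document}
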